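# Curvature Without Communication: Coordinate-wise Secant Extrapolation Matches Full BFGS within a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed quasi-Newton methods such as mL-BFGS let each node use only its own block of the parameter and gradient history. This appears to discard all curvature between blocks. We show that on quadratics it costs only a factor of two in gradient evaluations, even if every block is a single coordinate.

Run $2n$ steps of gradient descent from a random point of coordinate scale $\sigma$ in $\mathbb R^d$, and let each coordinate extrapolate its own history by the classical Shanks transformation. For every invertible Hessian, with probability $1-\delta$, the error is at most $24nd\,E_n^2/(\delta\sigma)$. Here $E_n$ is the smallest error that BFGS, conjugate gradients or any other Krylov method can attain in $n$ steps from the same point. No inner products or spectral information are used. Both the factor two and the random start are necessary for coordinate-wise extrapolation. We also give a local stopping test, a version for inexact gradients, and a global Newton-type guarantee for non-quadratic losses.

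## 1 Introduction

Consider the problem
$$\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta),\tag{1}$$
where the coordinates of $\theta$ are divided among $P$ nodes. After each gradient evaluation, a node receives the entries that belong to its block.

Quasi-Newton (QN) methods and conjugate gradients (CG) adapt to the spectrum of the Hessian $H$. On a quadratic with $k$ large outlying eigenvalues, for example, CG spends $k$ steps on the outliers and then converges as if they were absent. This adaptation is driven by inner products of full vectors, each of which is a reduction across all nodes.

The mL-BFGS method of Niu et al. (2023) avoids these reductions. Node $i$ runs L-BFGS on its own parts $s^i,y^i$ of the parameter and gradient changes. However,
$$y^i=H_{ii}s^i+\sum_{j\ne i}H_{ij}s^j,$$
so a local pair is contaminated by the other blocks. Their convergence theorem shows no gain over gradient descent (GD), and in their ablation study convergence slows as the blocks get smaller. This raises a basic question: *how much of the speed of a full QN method can be recovered from local histories alone?*

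Known guarantees without inner products are much weaker than those of CG. Chebyshev-type iterations must be told where the spectrum lies. Coordinate-wise extrapolation terminates after $2d$ steps, but at any earlier step its error can be arbitrarily large.

We prove that a random initialization closes this gap. The extrapolation formula is classical, and the guarantees are our contribution.

1. On every nondegenerate quadratic, $2n$ gradients and coordinate-wise extrapolation give the *square* of the best $n$-step Krylov error, up to an explicit polynomial factor (Theorem 1). Each coordinate can also certify its own error (Proposition 1).

2. A momentum variant tolerates arbitrary bounded gradient errors (Theorem 2).

3. For strongly convex losses with Lipschitz Hessian, a Newton–CG-type complexity is attainable without any reduction (Theorem 3).

4. No coordinate-wise extrapolation rule achieves the first guarantee with $2n-1$ gradients, or from a deterministic start (Theorem 4).

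"Without communication" refers to the optimizer, since evaluating the gradient may itself require communication. Local arithmetic is exact throughout.

## 2 Preliminaries

Except in Theorem 3, the loss is
$$\mathcal L(\theta)=\tfrac12(\theta-\theta_*)^\top H(\theta-\theta_*),$$
with $H$ symmetric and invertible. We write $g_t=\nabla\mathcal L(\theta_t)$ and $e_0=\theta_0-\theta_*$. From now on a superscript $i$ denotes a single coordinate, and $u_i$ is the $i$-th basis vector. A coordinate-wise method can be run under any block partition. Norms are Euclidean or spectral.

For $n\ge1$, let $\mathcal Q_n$ be the set of real polynomials $q$ of degree at most $n$ with $q(0)=1$. Define
$$E_n=\min_{q\in\mathcal Q_n}\|q(H)e_0\|,\qquad W_n(H)=\min_{q\in\mathcal Q_n}\|q(H)\|.\tag{2}$$
Then $E_n\le W_n(H)\|e_0\|$ and $W_d(H)=0$.

Any method with $\theta_t\in\theta_0+\mathrm{span}\{g_0,\dots,g_{t-1}\}$ for all $t$ satisfies $\|\theta_n-\theta_*\|\ge E_n$. This includes CG and Anderson acceleration. It also includes BFGS and L-BFGS with a scalar initial matrix and any line search. We take $E_n$ as our benchmark.

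We also use the local quantity
$$E_{n,i}=\min_{q\in\mathcal Q_n}\|\Pi_i\,q(H)e_0\|\le E_n,$$
where $\Pi_i$ is the orthogonal projection onto $\mathrm{span}\{u_i,Hu_i,\dots,H^nu_i\}$.

## 3 Local Secant Extrapolation

The method has three ingredients. Time shifts of a coordinate's history replace the coordinates it cannot see. A random start keeps the resulting system away from breakdown. Momentum and a small added noise handle inexact gradients.

### 3.1 Shifted Secant Pairs: Replace the Missing Coordinates

Run $\theta_{t+1}=\theta_t-\eta g_t$ with any $\eta\neq0$, and put $s_t=\theta_{t+1}-\theta_t$ and $y_t=g_{t+1}-g_t$. A multi-secant method fits $g_0\approx\sum_kc_ky_k$ using one equation per coordinate. A single coordinate instead uses one equation per time shift:
$$\sum_{k=0}^{n-1}y^i_{j+k}\,c_k=g^i_j\quad(0\le j<n),\qquad \hat\theta^i=\theta^i_0-\sum_{k=0}^{n-1}c_ks^i_k .\tag{3}$$
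This needs the $2n$ gradients $g_0,\dots,g_{2n-1}$. For $n=1$ it is the secant step, that is, BFGS on a block of size one. For general $n$ it is the transformation of Schmidt (1941) and Shanks (1955).

**Analysis.** Let $\rho$ be a real linear functional on polynomials in $\lambda$ of degree at most $2n$. Call $Q\in\mathcal Q_n$ a *secant polynomial* of $\rho$ if
$$\rho(\lambda pQ)=0\quad\text{for all }p\text{ of degree less than }n.\tag{4}$$

Take $\rho_i(p)=u_i^\top p(H)e_0$ and
$$Q(\lambda)=1+\eta\lambda\sum_{k=0}^{n-1}c_k(1-\eta\lambda)^k.$$
As $c$ ranges over $\mathbb R^n$, $Q$ ranges over $\mathcal Q_n$. Since $s_k=-\eta H(I-\eta H)^ke_0$ and $y_k=Hs_k$,
$$g_j^i-\sum_ky^i_{j+k}c_k=\rho_i\big(\lambda(1-\eta\lambda)^jQ\big),\qquad \hat\theta^i-\theta^i_*=\rho_i(Q).$$
Thus (3) finds a secant polynomial of $\rho_i$, and its error is $\rho_i(Q)$. The following identity is standard for formal orthogonal polynomials.

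**Lemma 1.** *If $Q$ is a secant polynomial of $\rho$, then $\rho(Q)=\rho(Qq)$ for every $q\in\mathcal Q_n$. The value $S(\rho):=\rho(Q)$ does not depend on the choice of $Q$.*

In particular, the output does not depend on $\eta$. Let $\nu_i(p)=u_i^\top p(H)u_i$, which is a probability measure on the spectrum of $H$. Lemma 1 and Cauchy–Schwarz give
$$|S(\rho_i)|=\min_{q\in\mathcal Q_n}\big|\langle Q(H)u_i,\ q(H)e_0\rangle\big|\le \nu_i(Q^2)^{1/2}E_{n,i}.\tag{5}$$
So the best global polynomial enters the error of each coordinate, although no node computes it. It remains to control $\nu_i(Q^2)$.

### 3.2 Random Start: Prevent Near-Breakdown

The functional $\rho_i$ is a *signed* measure, so $Q$ can be arbitrarily large. If $n=1$ and $\rho_i$ has weights $w_1,w_2$ at $\lambda_1,\lambda_2$, then
$$S(\rho_i)=\frac{w_1w_2(\lambda_1-\lambda_2)^2}{w_1\lambda_1^2+w_2\lambda_2^2},$$
and the denominator can vanish. For larger $n$ the denominator is an $n\times n$ determinant. A generic anti-concentration bound for it would lose a factor exponential in $n$, which would erase acceleration.

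**Analysis.** We use the fact that moving $\theta_0^i$ by $\tau$ adds the *positive* measure $\nu_i$, with coefficient $\tau$, to $\rho_i$. The derivative of the error in $\tau$ turns out to be exactly $\nu_i(Q^2)$. A rational function can have a large logarithmic derivative only on a small set.

**Lemma 2.** *Let $\rho_\tau=\rho_0+\tau\nu$, where $\nu$ is a finite positive measure with compact support in $\mathbb R$. Suppose that*
$$D_1(\tau)=\det\big(\rho_\tau(\lambda^{j+k})\big)_{j,k=1}^n$$
*is not identically zero. Then for all but finitely many $\tau$ there is a unique secant polynomial $Q_\tau$. For every $t>0$,*
$$\mathrm{Leb}\big\{\tau:\ \nu(Q_\tau^2)>t\,|S(\rho_\tau)|\big\}\le 12n/t .$$

Outside this exceptional set, (5) becomes $S^2\le t|S|E_{n,i}^2$, so $|S|\le tE_{n,i}^2$.

### 3.3 Momentum and Dither: Tolerate Inexact Gradients

Suppose $0\prec H\preceq\Lambda I$ and the available gradients are $\tilde g_t=g_t+\xi_t$. We then use undamped momentum:
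$$\theta_1=\theta_0-\tfrac2\Lambda\tilde g_0,\qquad \theta_{t+1}=\theta_t+(\theta_t-\theta_{t-1})-\tfrac4\Lambda\tilde g_t .\tag{6}$$
Without errors, $\theta_t-\theta_*=\varphi_t(H)e_0$, where $\varphi_t(\lambda)=T_t(1-2\lambda/\Lambda)$ and $T_t$ is the Chebyshev polynomial.

After the run, coordinate $i$ draws independent $\zeta^i_t\sim\mathcal N(0,1)$, called the dither, and defines a linear functional by
$$\alpha_i(\varphi_t)=\theta_t^i+\gamma\zeta_t^i\qquad(0\le t\le2n).\tag{7}$$
It outputs $S(\alpha_i)$.

### 3.4 The Complete Algorithm

**Algorithm 1** (order $n$).

1. Each node draws its block of $\theta_0$ at random.
2. Take $2n$ steps of GD (*exact mode*) or of (6) (*inexact mode*). Each coordinate stores its own history.
3. In exact mode, coordinate $i$ outputs $\hat\theta^i$ from any solution of (3).
4. In inexact mode, it solves the $n$ linear equations (4) for $\alpha_i$ and outputs $\hat\theta^i=\alpha_i(Q)$.

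## 4 Theoretical Guarantees

### 4.1 Convergence Analysis

Throughout, $\delta\in(0,1)$. Proofs are in Appendix A.

**AS 1.** The coordinates of $\theta_0$ are independent, and each has a density bounded by $1/\sigma$.

Gaussian coordinates of standard deviation $\sigma$ qualify, as do uniform coordinates on intervals of length $\sigma$. The means are arbitrary.

**Theorem 1.** *Let $H$ be any invertible symmetric matrix, and let AS 1 hold. In exact mode the systems (3) are almost surely solvable, and for every $i$ and $t>0$,*
$$\Pr\Big(|\hat\theta^i-\theta^i_*|>t\,E_{n,i}^2/\sigma\Big)\le 12n/t .$$
*Moreover, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta_*\|\le\frac{24\,n\,d}{\delta\,\sigma}\,E_n^2 .\tag{8}$$

The comparison holds run by run. On the event (8), suppose full BFGS reaches error $\varepsilon\le\delta\sigma/(24nd)$ in $n$ steps from $\theta_0$. Then Algorithm 1 reaches error $\varepsilon$ with $2n$ gradients. Replacing $\delta$ by $\delta/(2n^2)$ makes (8) hold for all $n$ simultaneously.

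Because $E_n$ is squared, the factor two disappears from the usual linear rate.

**Corollary 1.** *Suppose the spectrum of $H$ consists of a bulk in $[\mu,\kappa_0\mu]$, with $\mu>0$, and at most $k$ distinct larger eigenvalues. Under AS 1, after $N=2n>2k$ gradients, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta_*\|\le\frac{48Nd\,\|e_0\|^2}{\delta\sigma}\left(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\right)^{N-2k}.$$

The algorithm knows none of $k$, $\mu$, $\kappa_0$ or $\|H\|$.

**Remark 1.** If $\mathbb E[e_0e_0^\top]\preceq C\sigma^2I$, then $\mathbb E[E_{n,i}^2]\le C(n+1)\sigma^2W_n(H)^2$, because $\Pi_i$ has rank at most $n+1$. By Theorem 1 and Markov's inequality, any given coordinate then has error $O(Cn^2\sigma W_n(H)^2/\delta^2)$ with probability $1-\delta$. This bound does not involve $d$.

**Remark 2.** A fixed positive definite block-diagonal preconditioner is a local change of variables. Running Algorithm 1 in those variables makes preconditioned CG the benchmark.

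The usual stopping test computes a gradient norm, which is also a reduction. A second run can replace it.

**Proposition 1.** *Let $\hat\theta,\hat\theta'$ be exact-mode outputs from two independent starts with law $\mathcal N(\bar\theta,\sigma^2I)$, where $\|\bar\theta-\theta_*\|\le\sigma\sqrt d$. For each $i$, with probability at least $1-\delta$,*
$$|\hat\theta^i-\theta^i_*|\le\frac{2\sqrt d}{\delta}\,|\hat\theta^i-\hat\theta'^{\,i}| .$$

We next allow errors in the gradients. Write $\|q\|_\Lambda=\max_{[0,\Lambda]}|q|$.

**Theorem 2.** *Let $0\prec H\preceq\Lambda I$ and let AS 1 hold. Suppose $\|\xi_t\|\le\bar\xi$ for all $t$, where the errors may depend arbitrarily on $\theta_0$ and on each other. Choose $\gamma>0$ with*
$$\gamma\ge\frac{28\,n^{5/2}\,\bar\xi}{\Lambda\delta},$$
*and put $\chi=6n+3\log(4d/\delta)$. In inexact mode, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta_*\|\le\frac{384\,n\,d}{\delta}\ \min_{q\in\mathcal Q_n}\left\{\frac{\|q(H)e_0\|^2}{\sigma}+\chi\gamma\,\|q\|_\Lambda^2\right\}.\tag{9}$$

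**Remark 3.** Let $H\succeq\mu I$ and $\kappa=\Lambda/\mu$. The normalized Chebyshev polynomial of $[\mu,\Lambda]$ has $\|q\|_\Lambda=1$. So (9) gives the accelerated rate, without knowledge of $\mu$, down to a floor of $\mathrm{poly}(n,d,1/\delta)\,\bar\xi/\Lambda$. Exploiting outliers can require more precision. There is always a minimizer in the definition of $W_n(H)$ with $\|q\|_\Lambda\le\kappa^n$ (Appendix A.5), so $O(n\log\kappa)$ additional correct digits suffice.

Finally, we treat non-quadratic losses.

**AS 2.** $\mathcal L$ is twice differentiable, $\mu I\preceq\nabla^2\mathcal L\preceq\Lambda I$ with $\mu>0$, and $\nabla^2\mathcal L$ is $K$-Lipschitz with $K>0$.

Let $\kappa=\Lambda/\mu$, $R=\mu^2/K$ and $\overline W_n=\sup_\theta W_n(\nabla^2\mathcal L(\theta))$.

**Theorem 3.** *Let AS 2 hold. Take any point $x_0$, a positive bound $G\ge\|\nabla\mathcal L(x_0)\|$, and $0<\varepsilon\le R/4$. Put*
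$$J=\lceil4G/R\rceil+\lceil\log_2\log_2(R/\varepsilon)\rceil,$$
*and let $n$ satisfy*
$$n\,\overline W_n^2\le\frac{\delta\,\varepsilon}{1728\,d^{3/2}J\kappa R}.\tag{10}$$
*There is a method that uses $(2n+1)J$ gradients and, with probability at least $1-\delta$, returns $x$ with $\|\nabla\mathcal L(x)\|\le\varepsilon$. Each coordinate uses only its own history, private randomness, and the constants $d,n,\mu,\Lambda,K,G,\varepsilon,\delta$.*

Condition (10) always holds for $n=d$, which gives a $\log\log(1/\varepsilon)$ dependence on the accuracy. If every Hessian has at most $k$ eigenvalues above a bulk of condition number $\kappa_0$, it holds for some
$$n=O\Big(k+\sqrt{\kappa_0}\,\log\frac{dJ\kappa R}{\delta\varepsilon}\Big).$$
The full condition number then enters only through a logarithm.

### 4.2 Complexity Analysis

The matrix in (3) is Hankel, so standard recursions solve the system with $O(n^2)$ operations and $O(n)$ memory. Over $N=2n$ gradients, a node uses $O(Nd/P)$ memory and $O(Nd/P)$ amortized operations per gradient. These are the costs of mL-BFGS with history length $M=N$.

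Table 1 compares methods in the setting of Corollary 1. Here $\kappa$ is the full condition number and $\tilde O$ hides logarithmic factors.

**Table 1.** Costs and guarantees with exact gradients.

| Method | Reductions | Spectral input | Memory per node | Gradients |
|---|---|---|---|---|
| CG | every step | none | $O(d/P)$ | $k+\tilde O(\sqrt{\kappa_0})$ |
| BFGS, exact line search | every step | none | $O(Nd/P)$ | $k+\tilde O(\sqrt{\kappa_0})$ |
| Chebyshev iteration | none | extreme eigenvalues | $O(d/P)$ | $\tilde O(\sqrt\kappa)$ |
| Block-wise mL-BFGS | none | tuned step size | $O(Md/P)$ | no adaptive bound known |
| Shanks, termination bound | none | none | $O(d^2/P)$ | $2d$ |
| **Algorithm 1** | **none** | **none** | $O(Nd/P)$ | $2k+\tilde O(\sqrt{\kappa_0})$ |

## 5 Lower Bounds: The Effects of History Length and Randomness

A *local rule of length $N$* is any measurable, possibly randomized, map from $(\theta_0^i,g_0^i,\dots,g_{N-1}^i)$ to an estimate of $\theta_*^i$. The gradients come from GD. The rule may depend on $i$, $d$ and $\eta$, but not on $H$ or $\theta_*$.

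**Theorem 4.**

*(a) Fix $n$, a law of $\theta_0\in\mathbb R^n$ satisfying AS 1, and a local rule of length $2n-1$. There is a strongly convex quadratic with $E_n=0$ on which the rule's error is almost surely nonzero.*

*(b) Fix $N$ and $\theta_0\in\mathbb R^N$. There are two strongly convex quadratics, each with condition number at most $2$ and $\|e_0\|\le1$, on which coordinate $1$ sees the same $N$ gradients while the values of $\theta_*^1$ differ by at least $1/2$.*

By (a), no bound that vanishes with $E_n$ can hold with fewer than $2n$ gradients. By (b), from a deterministic start every local rule can suffer a constant error on a problem where CG converges at a fixed geometric rate. These statements concern extrapolation rules. They do not cover protocols that encode messages in the iterates.

## 6 Related Works

**Distributed curvature.** Block-local preconditioners are used by Niu et al. (2023) and, more recently, by Fong et al. (2026). The $s$-step Krylov methods (Chronopoulos & Gear, 1989) and vector-free L-BFGS (Chen et al., 2014) group inner products together but still need global reductions. Chebyshev iteration (Golub & Varga, 1961) and the Akhiezer iteration (Ballew & Trogdon, 2023) avoid inner products once intervals enclosing the spectrum are available. Dereziński et al. (2026) show that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix–vector products are needed even by centralized randomized methods.

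**Scalar extrapolation.** Formula (3) goes back to Schmidt (1941) and Shanks (1955), and is a Padé approximant. Exact recovery from a scalar recurrence also underlies Wiedemann's (1986) algorithm and decentralized finite-time consensus (Yuan et al., 2013). Those results need the order to reach the degree of a minimal polynomial, which is generically $d$.

Other classical results fix the order and let the starting index grow (Sidi, 1996), assume a positive measure, or give convergence in capacity (Stahl, 1997). For signed measures, Padé approximants can diverge (Stahl, 1985). Joubert (1992) used randomization to avoid exact breakdown in Lanczos methods. To our knowledge, Theorem 1 is the first comparison of scalar extrapolation with the Krylov optimum that holds at every order and for every spectrum.

**Noise and technique.** Regularized nonlinear acceleration (Scieur et al., 2016) balances approximation error against polynomial size, as (9) does, but uses a global Gram matrix. Juditsky & Nemirovski (2009) analyze filters fitted to scalar signals by multiplying them with an ideal filter of bounded norm. Inequality (5) uses the same multiplication idea, while Theorem 1 needs no norm bound.

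Lemma 2 combines Boole's identity with averaging over a positive perturbation, a device familiar from random operators (Aizenman & Molchanov, 1993). Comparing a random polynomial with its derivative, rather than with its norm, is an idea used by Kane (2014). The Chebyshev basis in (7) is an instance of modified moments (Sack & Donovan, 1972). The outer loop of Theorem 3 is a standard Newton homotopy.

## 7 Conclusion

After a random initialization, local histories are enough to match full BFGS on any nondegenerate quadratic. At high accuracy the price is at most a factor two in gradient evaluations, and this factor is optimal for coordinate-wise extrapolation. The guarantee extends to inexact gradients and, through Newton steps, to strongly convex losses with Lipschitz Hessian.

Our results are theoretical, and we report no experiments. Theorem 2 is a stability bound rather than an optimal statistical rate, and adapting to outliers can demand very accurate gradients. Whether a local method can keep this adaptivity at mini-batch noise levels remains open.

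## References

- M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.*, 1993.
- C. Ballew and T. Trogdon. The Akhiezer iteration. arXiv preprint, 2023.
- G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Phil. Trans. R. Soc.*, 1857.
- W. Chen, Z. Wang and J. Zhou. Large-scale L-BFGS using MapReduce. *NeurIPS*, 2014.
- A. Chronopoulos and C. Gear. $s$-step iterative methods for symmetric linear systems. *J. Comput. Appl. Math.*, 1989.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- S.-Y. Fong, S. Yu and J. Zhang. Dobb: shard-local preconditioning in block-diagonal eigenbases. arXiv:2610.39412, 2026.
- G. Golub and R. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.*, 1961.
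- W. Joubert. Lanczos methods for the solution of nonsymmetric systems of linear equations. *SIAM J. Matrix Anal. Appl.*, 1992.
- A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I. *Appl. Comput. Harmon. Anal.*, 2009.
- D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*, 2014.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- L. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.*, 1946.
- Y. Niu, Z. Fabian, S. Lee, M. Soltanolkotabi and S. Avestimehr. mL-BFGS: a momentum-based L-BFGS for distributed large-scale neural network optimization. *TMLR*, 2023.
- R. Sack and A. Donovan. An algorithm for Gaussian quadrature given modified moments. *Numer. Math.*, 1972.
- R. Schmidt. On the numerical solution of linear simultaneous equations by an iterative method. *Phil. Mag.*, 1941.
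- D. Scieur, A. d'Aspremont and F. Bach. Regularized nonlinear acceleration. *NeurIPS*, 2016.
- D. Shanks. Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.*, 1955.
- A. Sidi. Extension and completion of Wynn's theory on convergence of columns of the epsilon table. *J. Approx. Theory*, 1996.
- H. Stahl. Divergence of diagonal Padé approximants and the asymptotic behavior of orthogonal polynomials associated with nonpositive measures. *Constr. Approx.*, 1985.
- H. Stahl. The convergence of Padé approximants to functions with branch points. *J. Approx. Theory*, 1997.
- D. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inform. Theory*, 1986.
- Y. Yuan, G.-B. Stan, L. Shi, M. Barahona and J. Gonçalves. Decentralised minimum-time consensus. *Automatica*, 2013.

## A Appendix

Section A.1 proves the two lemmas. Sections A.2–A.5 prove the upper bounds, and Section A.6 proves the lower bounds.

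### A.1 Proof of Lemmas 1 and 2

**Lemma 1.** Write $q=1+\lambda p$ with $\deg p<n$. Then (4) gives $\rho(Qq)=\rho(Q)$. If $\tilde Q$ is another secant polynomial, then $\rho(Q)=\rho(Q\tilde Q)=\rho(\tilde Q)$. ∎

**Lemma 2.** We use Boole's identity (Boole, 1857; Loomis, 1946). For real $a_1,\dots,a_m$, not necessarily distinct, and $t>0$,
$$\mathrm{Leb}\Big\{\tau:\ \Big|\sum_{j=1}^m\frac1{\tau-a_j}\Big|>t\Big\}=\frac{2m}t.\tag{11}$$

The equations (4) for the non-constant coefficients of $Q$ have determinant $D_1(\tau)$. Away from the zeros of $D_1$, the polynomial $Q_\tau$ is therefore unique and has coefficients rational in $\tau$. Put $S(\tau)=S(\rho_\tau)$ and
$$D_0(\tau)=\det\big(\rho_\tau(\lambda^{j+k})\big)_{j,k=0}^n.$$
The Schur complement formula gives $S=D_0/D_1$.

By Lemma 1, $S(\tau)=\rho_\tau(Q_\tau^2)$. The polynomial $\partial_\tau Q_\tau$ has degree at most $n$ and vanishes at $\lambda=0$. Hence, by (4),
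$$S'(\tau)=\nu(Q_\tau^2)+2\rho_\tau(Q_\tau\,\partial_\tau Q_\tau)=\nu(Q_\tau^2).\tag{12}$$
If $D_0\equiv0$, then $S\equiv0$ and $\nu(Q_\tau^2)=0$, so the claim holds.

Otherwise, $D_0$ and $D_1$ have only real zeros. To see this, note that each has the form $\det(A+\tau B)$ with $A$ real symmetric and $B\succeq0$. Suppose $(A+\tau B)v=0$ with $v\ne0$ and $\tau\notin\mathbb R$. The imaginary part of $v^*(A+\tau B)v=0$ gives $v^*Bv=0$. Then $Bv=0$ and $Av=0$, so the determinant vanishes identically, a contradiction.

It follows that
$$\frac{S'(\tau)}{S(\tau)}=\sum_j\frac1{\tau-a_j}-\sum_j\frac1{\tau-b_j},$$
with at most $n+1$ real numbers $a_j$ and at most $n$ real numbers $b_j$. If $|S'/S|>t$, one of the two sums exceeds $t/2$ in absolute value. By (11), this happens on a set of measure at most $(8n+4)/t\le12n/t$. Equation (12) completes the proof. ∎

### A.2 Proof of Theorem 1 and Corollary 1

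We first record a tail bound. Let $X_1,\dots,X_d\ge0$ be possibly dependent, with $\Pr(X_i>t)\le a/t$ for all $i$ and $t>0$. Then
$$\Pr(\|X\|>t)\le\sum_i\mathbb E\min\{X_i^2/t^2,1\}=\sum_i\int_0^1\Pr(X_i>t\sqrt s)\,ds\le\frac{2ad}t.\tag{13}$$

Fix $i$. Suppose first that $\nu_i$ has at most $n$ support points $\lambda_j$. They are nonzero, and $Q=\prod_j(1-\lambda/\lambda_j)$ satisfies $Q(H)u_i=0$. So $Q$ is a secant polynomial and $S(\rho_i)=0$. By Lemma 1, every solution of (3) is exact. Set $X_i=0$.

Otherwise, condition on the other coordinates of $\theta_0$. Then $\rho_i=\rho_0+\tau\nu_i$, where $\rho_0$ is fixed and $\tau=\theta_0^i$. The coefficient of $\tau^n$ in $D_1$ is $\det(\nu_i(\lambda^{j+k}))_{j,k=1}^n$. It is positive because $\nu_i$ has more than $n$ support points.

Lemma 2 and AS 1 now show that (3) is almost surely solvable. They also show that
$$X_i=\nu_i(Q^2)/|S(\rho_i)|\qquad(\text{with }0/0=0)$$
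is almost surely finite and satisfies $\Pr(X_i>t)\le12n/(\sigma t)$.

By (5), $S(\rho_i)^2\le X_i|S(\rho_i)|E_{n,i}^2$. In both cases, therefore,
$$|\hat\theta^i-\theta_*^i|\le X_iE_{n,i}^2 .$$
This proves the first claim. It also gives $\|\hat\theta-\theta_*\|\le\|X\|E_n^2$, and (13) with $a=12n/\sigma$ yields (8). ∎

For Corollary 1, take the degree $n-k$ Chebyshev polynomial of $[\mu,\kappa_0\mu]$, normalized to equal $1$ at $0$. Multiply it by $\prod_j(1-\lambda/\lambda_j)$ over the distinct outliers. This product vanishes at the outliers and lies in $[0,1]$ on the bulk. Hence
$$W_n(H)\le2\Big(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\Big)^{n-k}.$$
Substitute $E_n\le W_n(H)\|e_0\|$ into (8). ∎

### A.3 Proof of Proposition 1

Write $S(e_0)$ for the error of coordinate $i$ in the first run, and $\tilde S$ for its error in the second. Scaling a functional does not change its secant polynomials, so $S(ce_0)=cS(e_0)$ for $c>0$.

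Let $\beta=\delta/(2\sqrt d)\le1/2$, $c=(1+\beta)/(1-\beta)$ and $\ell=\log c$, so that $\ell\le2.2\beta$. The claim fails only if $|S-\tilde S|<\beta|S|$. This forces $x<|S|\le cx$, where $x=|\tilde S|/(1+\beta)$.

Conditionally on $\tilde S$, the latter event has probability
$$\Pr(|S(e_0)|\le cx)-\Pr(|S(ce_0)|\le cx).$$
This is at most the total variation distance between the laws of $e_0$ and $ce_0$. The Kullback–Leibler divergence of the first Gaussian law from the second is
$$\frac d2\big(c^{-2}-1+2\ell\big)+\frac{\|\bar\theta-\theta_*\|^2}{2\sigma^2}(1-c^{-1})^2\le\frac32d\ell^2 .$$
By Pinsker's inequality, the distance is at most $\ell\sqrt{3d/4}\le2\beta\sqrt d=\delta$. ∎

### A.4 Proof of Theorem 2

**Removing the gradient errors.** Let $A=I-2H/\Lambda$, so that $\|A\|\le1$, and write $\theta_t-\theta_*=\varphi_t(H)e_0+r_t$. By (6),
$$r_0=0,\qquad r_1=-\tfrac2\Lambda\xi_0,\qquad r_{t+1}=2Ar_t-r_{t-1}-\tfrac4\Lambda\xi_t .$$
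The error $\xi_s$ reaches $r_t$ through the second-kind Chebyshev polynomial $U_{t-1-s}(A)$, whose norm is at most $t-s$. Thus, for $t\le2n$,
$$\|r_t\|\le2t(t+1)\bar\xi/\Lambda\le12n^2\bar\xi/\Lambda .\tag{14}$$

Condition on $\theta_0$ and on all the errors. The array of recorded values (7) is then Gaussian with covariance $\gamma^2I$. Its mean differs from the error-free mean by a vector of norm at most $17n^{5/2}\bar\xi/\Lambda$.

Two such Gaussians whose means are at distance $z$ have total variation distance at most $z/(\sqrt{2\pi}\gamma)$. Here this is at most $\delta/4$. The event (9) depends only on $\theta_0$ and the recorded array. It therefore suffices to prove (9) with probability $1-3\delta/4$ when all $\xi_t=0$.

**The error-free case.** Expand a polynomial as $p=\sum_tb_t(p)\varphi_t$. Since $\varphi_t(0)=1$,
$$\alpha_i(p)=p(0)\theta^i_*+\tilde\rho_i(p),\qquad \tilde\rho_i(p):=u_i^\top p(H)e_0+\gamma\sum_{t=0}^{2n}b_t(p)\zeta^i_t .$$
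Condition (4) involves only polynomials that vanish at $0$. So $\alpha_i$ and $\tilde\rho_i$ have the same secant polynomials, and $\hat\theta^i-\theta_*^i=S(\tilde\rho_i)=:S_i$.

Let $\omega$ be the arcsine probability measure on $[0,\Lambda]$. Chebyshev orthogonality gives
$$\omega(p)=b_0(p),\qquad \sum_tb_t(p)^2\le2\,\omega(p^2).$$
The determinant $D_1$ of $\tilde\rho_i$ is a polynomial in $\zeta^i$. It is not the zero polynomial, since some value of $\zeta^i$ makes $\tilde\rho_i=\omega$. Hence it is almost surely nonzero.

By Fubini's theorem, we may apply Lemma 2 in two directions. Varying $\theta^i_0$ adds a multiple of $\nu_i$, and varying $\gamma\zeta_0^i$ adds a multiple of $\omega$. We obtain variables $X_i,Y_i$ with
$$\nu_i(Q^2)\le X_i|S_i|,\qquad \omega(Q^2)\le Y_i|S_i|,$$
$$\Pr(X_i>t)\le\frac{12n}{\sigma t},\qquad \Pr(Y_i>t)\le\frac{12n}{\gamma t}.$$

For every $q\in\mathcal Q_n$, Lemma 1 and Cauchy–Schwarz give
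$$|S_i|=|\tilde\rho_i(Qq)|\le\nu_i(Q^2)^{1/2}\|q(H)e_0\|+\sqrt2\,\gamma\|\zeta^i\|\,\|q\|_\Lambda\,\omega(Q^2)^{1/2}.$$
Squaring, and dividing by $|S_i|$ when it is nonzero, yields
$$|S_i|\le2X_i\|q(H)e_0\|^2+4Y_i\gamma^2\|\zeta^i\|^2\|q\|_\Lambda^2 .\tag{15}$$

By (13), each of the bounds $\|X\|\le96nd/(\sigma\delta)$ and $\|Y\|\le96nd/(\gamma\delta)$ fails with probability at most $\delta/4$. A chi-square variable with $m$ degrees of freedom exceeds $2m+3x$ with probability at most $e^{-x}$ (Laurent & Massart, 2000). So $\max_i\|\zeta^i\|^2\le\chi$ fails with probability at most $\delta/4$. When all three bounds hold, taking the Euclidean norm over $i$ in (15) gives (9). ∎

### A.5 Proof of Theorem 3

**A polynomial of controlled size.** Let $\mu I\preceq H\preceq\Lambda I$. Factor a polynomial attaining $W_n(H)$ as $\prod_{j=1}^n(1-a_j\lambda)$ with $a_j\in\mathbb C$. Replace each $a_j$ by its nearest point in the segment $[1/\Lambda,1/\mu]$.

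For $\lambda\in[\mu,\Lambda]$, the point $1/\lambda$ lies in this segment, so $|1-a_j\lambda|=\lambda|1/\lambda-a_j|$ does not increase. Each new factor is at most $\kappa$ in absolute value on $[0,\Lambda]$. We obtain $q\in\mathcal Q_n$ with
$$\|q(H)\|=W_n(H),\qquad\|q\|_\Lambda\le\kappa^n.\tag{16}$$

**Outer loop.** Let $J_1=\lceil4G/R\rceil$ and $\beta_j=\max\{0,1-j/J_1\}$. At step $j=1,\dots,J$, put
$$v=\nabla\mathcal L(x_{j-1})-\beta_j\nabla\mathcal L(x_0),\qquad H=\nabla^2\mathcal L(x_{j-1}),\qquad\Delta_*=-H^{-1}v .$$
Each coordinate knows its own entry of $v$. We show below that if $\|v\|\le R/2$, then $2n$ further gradients produce $\hat\Delta$ with
$$\|\hat\Delta-\Delta_*\|\le\varepsilon/(2\Lambda),\tag{17}$$
with conditional probability at least $1-\delta/J$. Set $x_j=x_{j-1}+\hat\Delta$.

Let $z_j=\|\nabla\mathcal L(x_j)-\beta_j\nabla\mathcal L(x_0)\|$, so $z_0=0$. When (17) holds, AS 2 gives
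$$z_j\le\frac K2\|\Delta_*\|^2+\frac\varepsilon2\le\frac{\|v\|^2}{2R}+\frac\varepsilon2 .$$
If $z_{j-1}\le R/4$, then $\|v\|\le z_{j-1}+G/J_1\le R/2$, and so $z_j\le R/4$. By a union bound over the first failing step, all $J$ steps succeed with probability at least $1-\delta$.

For $j>J_1$ we have $\|v\|=z_{j-1}$, and hence $z_j\le\max\{z_{j-1}^2/R,\varepsilon\}$. Induction gives $z_{J_1+m}\le\max\{R\,4^{-2^m},\varepsilon\}$. Therefore $\|\nabla\mathcal L(x_J)\|=z_J\le\varepsilon$.

**Inner loop.** Put $R_0=R/(2\mu)$, so that $\|\Delta_*\|\le R_0$, and let $\sigma=R_0/\sqrt d$. Run Algorithm 1 in inexact mode on $\frac12\Delta^\top H\Delta+v^\top\Delta$. Start uniformly in $[-\sigma/2,\sigma/2]^d$, so the initial error is at most $3R_0/2$. As the gradient at $\Delta$, use
$$v+\frac{\nabla\mathcal L(x_{j-1}+h\Delta)-\nabla\mathcal L(x_{j-1})}{h}.$$
This is computed coordinate-wise and has error at most $Kh\|\Delta\|^2/2$.

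Let $\chi=6n+3\log(4dJ/\delta)$, and define $\gamma$ by
$$\frac{384ndJ}{\delta}\,\chi\gamma\kappa^{2n}=\frac{\varepsilon}{4\Lambda}.$$
Choose $h>0$ so small that $\bar\xi:=\frac92KhR_0^2$ satisfies
$$12n^2\bar\xi/\Lambda\le R_0/2,\qquad 28n^{5/2}J\bar\xi/(\Lambda\delta)\le\gamma .$$
Both choices depend only on the shared constants.

By induction on $t$, using (14) and $\|\varphi_t(H)\|\le1$, every inner iterate has norm at most $R_0+3R_0/2+R_0/2=3R_0$, and every gradient error is at most $\bar\xi$. Theorem 2 with failure probability $\delta/J$, together with (16), gives
$$\|\hat\Delta-\Delta_*\|\le\frac{864\,nd^{3/2}JR_0}{\delta}\,\overline W_n^2+\frac\varepsilon{4\Lambda}.$$
By (10), the first term is at most $\varepsilon/(4\Lambda)$. This proves (17). Each outer step uses $2n+1$ gradients. ∎

### A.6 Proof of Theorem 4

Let $m_t=u_1^\top H^te_0$. The gradients $g^1_0,\dots,g^1_{N-1}$ are determined by $m_1,\dots,m_N$, whereas $\theta_*^1=\theta_0^1-m_0$.

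Fix an orthogonal $d\times d$ matrix $U$ whose first row has all entries equal to $d^{-1/2}$. For $H=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)\,U^\top$ and $w=U^\top e_0/\sqrt d$, we have
$$m_t=\sum_jw_j\lambda_j^t.$$

**(a)** Take $d=n$, so that $E_n=0$. Draw the $\lambda_j$ uniformly from disjoint subintervals of $[1,2]$, and draw $\theta_*\sim\mathcal N(0,I)$, all independently of each other and of $\theta_0$. Then $(\theta_0,w,\lambda)$ has a joint density.

The Jacobian of the map $(w,\lambda)\mapsto(m_0,\dots,m_{2n-1})$ is a weighted confluent Vandermonde determinant. It equals
$$\pm\prod_jw_j\prod_{j<k}(\lambda_j-\lambda_k)^4,$$
which is nonzero almost everywhere. Hence $(\theta_0,m_0,\dots,m_{2n-1})$ also has a joint density.

Fix the internal randomness of the rule. The rule is exact on coordinate $1$ only if $m_0$ equals a given measurable function of $(\theta_0^1,m_1,\dots,m_{2n-1})$. This event has probability zero. By Fubini's theorem, some fixed $(H,\theta_*)$ makes the rule fail almost surely.

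**(b)** Take $d=N$ and a small $a>0$. The first quadratic has $H=aI$ and $e_0=u_1$, so $m_t=a^t$ for all $t\ge0$.

For the second, fix distinct $\lambda_1,\dots,\lambda_N\in[1,2]$ and solve the invertible Vandermonde system
$$\sum_jw_j\lambda_j^t=a^t\qquad(1\le t\le N).$$
Set $e_0=\sqrt N\,Uw$. The two quadratics share $m_1,\dots,m_N$, so coordinate $1$ sees the same data on both.

As $a\to0$ we have $w\to0$. For small $a$, the second quadratic therefore has $\|e_0\|\le1/2$ and $|m_0|\le1/2$, while the first has $m_0=1$. ∎
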